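# Competing with the Best Breakpoints in MINLP with Separable Non-Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a mixed-integer nonlinear program (MINLP) whose non-convexity consists of $N$ Lipschitz univariate terms, spread over $m$ constraints and having $\nu$ convex or concave pieces in all. Interpolating the concave pieces at breakpoints gives a convex MINLP relaxation. We show how to compete with the best placement of these breakpoints, using an exact convex MINLP solver as a black box.

Given $\tau$ and $\delta>0$, our first algorithm obtains a lower bound as good as that of *any* $\tau$ breakpoints with the non-convex constraints loosened by $\delta$. It solves $\tau$ relaxations, up to a logarithmic factor, and none has more than $\kappa(\nu+4m\tau)$ subintervals. The number $\kappa$ is 2 for quadratic terms, is independent of $\delta$ for piecewise analytic terms, and is at most logarithmic in general. For $m=1$, a second algorithm competes in the same way under a budget on binary variables. It exceeds that budget by $O_\kappa(N)$, and by at most $10N$ for quadratic terms.

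For black-box methods making polynomially many calls, the factor $m$ is necessary up to logarithms, and the excess of order $N$ is necessary. Finally, suppose that the terms have bounded curvature and that the costs and right-hand sides are independently perturbed. Then the expected number of breakpoints needed for tolerance $\varepsilon$ is polynomial in the problem parameters and logarithmic in $1/\varepsilon$.

**Key words.** mixed-integer nonlinear programming, global optimization, separable, adaptive partitioning, instance optimality, smoothed analysis

**AMS(MOS) subject classifications.** 90C11, 90C26, 90C60

## 1. Introduction.

D'Ambrosio, Lee and Wächter [5] solve MINLPs with separable non-convexity through a sequence of convex MINLPs. Their algorithm, `SC-MINLP`, keeps the convex pieces of each univariate function, replaces the concave pieces by secants, and adds breakpoints at the solutions that it finds. Its purpose is to reach a relaxation much smaller than a uniformly fine one. They prove convergence and observe that few iterations occur. This leaves a basic question open: can an adaptive method stay close to the *smallest* relaxation that would prove the desired bound?

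Related refinement schemes have convergence guarantees [3, 11] or worst-case iteration bounds [7]. Breakpoint systems of minimum size have been studied for the uniform approximation of one function [12], but uniform accuracy can be far more than an instance needs. The closest work is that of Kannan, Nagarajan and Deka [9]. For quadratically constrained programs, they formulate the best placement of partitioning points as a max-min problem, called strong partitioning, and treat it by local optimization and learning. Comparison with a best possible certificate goes back at least to the analysis of Piyavskii's method in one variable [8]. We know of no earlier guarantee of this kind for the size of the subproblems in adaptive MINLP relaxation.

We prove the following results, under Assumptions A1–A3 below. The parameter $\kappa$ is the one in the abstract, and $\lambda$ is a logarithmic factor.

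- In $8\tau\lambda$ solves, each with at most $\kappa(\nu+4m\tau)$ subintervals, one can match every relaxation with $\tau$ breakpoints, up to a slack $\delta$ in the constraints (Theorem 2.5). For $m=1$ the loss in size is at most $4\kappa$, however many terms there are.
- For $m=1$, one can do the same under simultaneous budgets on subintervals and binary variables, with $O_\kappa(1)$ additional binary variables per term on average (Theorem 2.6 and Corollary 2.7).
- When the non-convexity is in the objective and the terms are piecewise analytic, the original rule of [5] is competitive in its number of iterations (Theorem 2.9). It is not competitive in size (Example 1).
- For black-box methods, the dependence of our bounds on $m$, $N$ and $\tau$ is nearly optimal, in the sense of Theorem 3.1.
- For terms of bounded curvature, randomly perturbed instances need a number of breakpoints only logarithmic in $1/\varepsilon$, with no constraint qualification (Theorem 3.2).

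Our algorithms move breakpoints as well as adding them. They use iterative reweighting, due to Clarkson [4] and Brönnimann and Goodrich [2], and the second also uses Zinkevich's projected gradient argument [15]. A direct use of reweighting would charge all $N$ terms in every iteration and lose a factor $N$ in size. We avoid this by subdividing before each solve, and then charging each term only its share of the error. Our bounds concern the number and size of the subproblems, not the time needed to solve them.

The algorithms and their analysis are in §2. Hard instances and perturbed instances are treated in §3.

## 2. The algorithmic framework.

We write the problem of [5] as

$$
\begin{array}{l}
\min\ c^Tx\\
\quad\text{subject to}\\
G_i(x):=r_i(x)+\sum_{k\in H(i)}g_k(x_k)\le 0,\quad i=1,\dots,m;\\
x\in X.
\end{array}
\tag{$\mathcal P$}
$$

The set $X$ collects the bounds, convex constraints and integrality conditions. The $r_i$ are continuous and convex. The sets $H(i)$ partition the *terms* $1,\dots,N$. We write $x_k$ for the variable occurring in term $k$; terms of different constraints may share a variable. A point $x\in X$ is *$\varepsilon$-feasible* if its *violation* $\max_iG_i(x)$ is at most $\varepsilon$. Infeasible problems have value $+\infty$.

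We say that $\mathcal P$ has *objective form* if $m=1$ and its constraint reads $r(x)+\sum_kg_k(x_k)-y\le0$, where $y$ is a free variable of cost 1 that occurs nowhere else. Then $\mathcal P$ minimizes
$$F(x):=c^Tx+r(x)+\sum_kg_k(x_k)$$
over the remaining variables. A point with objective value $z$ has violation $F(x)-z$. The three application models of [5] can be put in this form by substitution.

We make the following assumptions.

- **A1.** The set $X$ is compact, apart from the variable $y$ of the objective form.
- **A2.** Each $g_k$ is $\Lambda$-Lipschitz on an interval of length at most $D$ that contains the range of $x_k$. This interval is divided into $\nu_k$ known *pieces*, on each of which $g_k$ is convex or concave. We put $\nu:=\sum_k\nu_k$.
- **A3.** The convex MINLP solver returns a global optimum or reports infeasibility. Computations with a single univariate function are exact and are not counted.

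### 2.1. The lower-bounding relaxation.

A *breakpoint set* $B=(B_k)$ gives each term finitely many points in the interiors of its concave pieces. These points cut the pieces into *cells*. We put
$$|B|:=\sum_k|B_k|,\qquad \sigma_k(B):=\nu_k+|B_k|,\qquad \sigma(B):=\nu+|B|,$$
so that $\sigma(B)$ is the total number of cells.

Let $\underline g_k^B$ equal $g_k$ on the convex pieces, and the chord of $g_k$ on each concave cell. Define the errors
$$e_k^B:=g_k-\underline g_k^B,\qquad E_i^B(x):=\sum_{k\in H(i)}e_k^B(x_k).$$
We omit $i$ when $m=1$. For an interval $J$ in a concave piece, $e_k^J$ denotes $g_k$ minus its chord over $J$. On a convex piece we put $e_k^J:=0$. Within a piece, concavity gives

$$0\le e_k^J(s)\le e_k^{J'}(s)\qquad\text{for } s\in J\subseteq J'.\tag{2.1}$$

For $\delta\ge0$, consider

$$\min\{c^Tx:\ x\in X,\ \ G_i(x)-E_i^B(x)\le\delta\ \text{ for all } i\}.\tag{$\mathcal Q_\delta(B)$}$$

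The relaxation of [5] is $\mathcal Q(B):=\mathcal Q_0(B)$. Our algorithms solve only these problems; positive $\delta$ is used for comparison. In objective form, $\operatorname{val}\mathcal Q_\delta(B)=\operatorname{val}\mathcal Q(B)-\delta$.

By the standard logarithmic encoding (see [14]), $\mathcal Q(B)$ is a convex MINLP with
$$\beta(B):=\sum_k\lceil\log_2\sigma_k(B)\rceil$$
additional binary variables. To see this, give the cells $[a_p,b_p]$ of a term distinct binary codes $\zeta_p$. Require that $y_p\ge0$, that $\sum_py_p=1$, and that $\sum_py_p\zeta_p$ be binary. Then exactly one $y_p$ is nonzero. Set $x_k=\sum_p(a_py_p+s_p)$ with $0\le s_p\le(b_p-a_p)y_p$. The value $\underline g_k^B(x_k)$ is then the convex expression
$$\sum_p\big(g_k(a_p)y_p+\underline g_k^B(a_p+s_p)-g_k(a_p)\big).$$

EXAMPLE 1. Minimize $\sum_{k=0}^nw_k(x_k^2-x_k^2)$ over $[0,1]^{n+1}$, treating the negative squares as the terms. Let $w_0=4n^3$ and $w_1=\dots=w_n=4$. If $h_k$ is the length of the longest cell of term $k$, the bound is $-n^3h_0^2-\sum_{k\ge1}h_k^2$.

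With $2n$ equal cells for term 0 and two for each other term, $4n$ cells prove the bound $-n/2$. The rule of [5] refines every term in every iteration, and needs $\Omega(n^2)$ cells to reach that bound. A rule that refines only the term of largest error needs at least $n^{3/2}$ cells, because it leaves terms $1,\dots,n$ untouched until $n^3h_0^2\le1$.

Breakpoint sets are a general benchmark. They dominate every compact mixed-binary convex formulation that treats the terms separately, in the following sense.

**PROPOSITION 2.1.** *Relax each term by a variable $y_k$, with $(x_k,y_k)$ in a union of $2^{b_k}$ closed convex sets that covers the graph of $g_k$. Then some $B$ with $\sigma_k(B)\le\nu_k2^{b_k}$ for all $k$ gives a relaxation $\mathcal Q(B)$ that is at least as strong.*

*Proof.* Fix a concave piece. For each of the convex sets, take the smallest interval containing the abscissae at which it meets the graph over this piece. The set contains the chord over that interval.

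These closed intervals cover the piece. Scanning from the left, we can therefore divide the piece into at most $2^{b_k}$ cells, each contained in one interval. By (2.1), for every $x_k$ the union contains a point $(x_k,y_k)$ with $y_k\le\underline g_k^B(x_k)$. Thus every feasible point of $\mathcal Q(B)$ extends to a feasible point of the given relaxation. □

### 2.2. The refinement technique.

Fix $\delta>0$ and put $\rho:=\delta/(2N)$. The technique has three ingredients: a subdivision that halves the error, a grid of candidate breakpoints, and weights on that grid.

To *halve* an interval $J$ of a concave piece is to subdivide it so that the new error is at most $\max\{e_k^J(s)/2,\rho\}$ at every $s\in J$. Let $\kappa\ge2$ be an integer such that every such interval can be halved with at most $\kappa$ parts. Convex cells are left unchanged.

For $J=[a,b]$ and $a<s<b$, put
$$\chi_J(s):=\frac{e_k^J(s)}{(s-a)(b-s)}.$$
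The *distortion* $\omega\in[1,\infty]$ is the least number such that $\chi_J(s)\le\omega\chi_J(s')$ for all $k$, $J$, $s$ and $s'$. The next lemma uses geometric subdivisions, as in [10].

**LEMMA 2.2.**

(i) *One can always take $\kappa=O(\log(2+\Lambda D/\rho))$.*

(ii) *If $\omega<\infty$, one can take $\kappa=2\lceil\log_2 (2\omega)\rceil$.*

(iii) *If the concave pieces are quadratic, then $\omega=1$, so one can take $\kappa=2$. If they are polynomials of degree at most $d$, then $\omega\le2d^2$. If each extends analytically to a neighborhood of its closed interval, then $\omega<\infty$.*

We call the terms *piecewise analytic* in the last case.

*Proof.* Write $e=e_k^J$. After a subdivision, the new error is $e$ minus the interpolant of $e$.

(i) We have $\max e\le\Lambda D$. Cut at the two points where $e=2^j\rho$, for each $j\ge0$ with $2^j\rho<\max e$. On the outer parts, $e\le\rho$. On every other part, $e$ lies in some range $[v,2v]$, so its chord is at least $v\ge e/2$.

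(ii) We may assume $e\not\equiv0$. Cut at the midpoint. On the left half, $\psi(s):=e(s)/(s-a)=\chi_J(s)(b-s)$ is continuous and nonincreasing, and varies by a factor of at most $2\omega$. Hence this half splits into at most $\lceil\log_2(2\omega)\rceil$ parts, on each of which $\psi$ lies in some range $[v,2v]$. On such a part, the chord of $e$ is at least $v(s-a)\ge e(s)/2$. The right half is symmetric.

(iii) For a quadratic, $\chi_J$ is constant. For a polynomial with $e\not\equiv0$, scale so that $J=[0,1]$ and $\max e=1$. Markov's inequality says that a polynomial of degree $d$ mapping $[0,1]$ into $[0,1]$ has $|e'|\le d^2$ there. Together with concavity, it gives
$$s(1-s)\le e(s)\le d^2\min\{s,1-s\}\le2d^2s(1-s).$$

On an analytic piece, $-g_k''$ is a nonnegative polynomial times a positive continuous function. The error $e$ is the integral of $-g_k''$ against a nonnegative kernel. It is therefore within constant factors, independent of $J$, of the error of one fixed concave polynomial. □

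Let $\Gamma_k$ consist of the multiples of $h:=\rho/(2\Lambda)$ in the interiors of the concave pieces of term $k$. Put $\Gamma:=(\Gamma_k)$ and

$$\lambda:=\lceil\log_2(1+\nu+|\Gamma|)\rceil=O\big(\log(2+\nu+\Lambda D/\delta)\big).$$

**LEMMA 2.3.** *For every breakpoint set $B$ there is $\tilde B\subseteq\Gamma$ with $|\tilde B_k|\le|B_k|$ and $e_k^{\tilde B}\le e_k^B+\rho$ for all $k$.*

*Proof.* Move each breakpoint $p$ by at most $h$, to a point $\tilde p$ that is a grid point or an end of its piece. Ends of pieces stay fixed. Let $s=\theta p+(1-\theta)q$ lie in the concave cell $[p,q]$. On this piece, $\underline g_k^{\tilde B}$ is concave and $\Lambda$-Lipschitz. Hence
$$\underline g_k^{\tilde B}(s)\ge\theta g_k(\tilde p)+(1-\theta)g_k(\tilde q)-\Lambda h\ge\underline g_k^B(s)-2\Lambda h.\qquad\square$$

A *table of order $K$* for a set of terms keeps a weight, initially 1, on each of their grid points. Let $W$ be the total weight.

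The *net* of the table is a breakpoint set found by scanning each concave piece from the left. A point is selected when the weight accumulated since the last selection in that piece, including its own, exceeds $W/K$. The net has fewer than $K$ points, and the interior of each of its cells has weight at most $W/K$.

The table is *updated* at a point $x$ with *charges* $q_k\in[0,1]$ as follows. For each of its terms, choose a cell $J_k$ of the net that contains $x_k$, and multiply the weights in the interior of $J_k$ by $1+q_k$. The weights form a step function, so the grid need not be listed.

Given $\tilde B\subseteq\Gamma$, we say that term $k$ is *hit* in an update if the interior of $J_k$ contains a point of $\tilde B_k$. By (2.1),

$$e_k^{J_k}(x_k)\le e_k^{\tilde B}(x_k)\qquad\text{if $k$ is not hit.}\tag{2.2}$$

**LEMMA 2.4.** *Suppose that $\tilde B$ has $b$ points on the terms of a table of order $K$. For every sequence of updates, indexed by $t$,*
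$$\sum_t\sum_{k\text{ hit}}q_k^t\ \le\ b\Big(\lambda+\frac{3}{2K}\sum_t\sum_kq_k^t\Big).$$

*Proof.* Let $\Phi$ be the sum of the binary logarithms of the weights of these $b$ points. It starts at zero and never decreases. Each hit raises it by at least $\log_2(1+q_k^t)\ge q_k^t$.

Initially $W\le2^\lambda$, and update $t$ multiplies $W$ by at most $1+\sum_kq_k^t/K$. The claim follows from $\Phi\le b\log_2W$ and $\log_2(1+v)\le3v/2$. □

### 2.3. The algorithms.

The first algorithm takes a budget on the total number of breakpoints.

> **Algorithm 1.** Input: an integer $\tau\ge1$ and $\delta>0$.
>
> For each constraint $i$, create a table of order $4\tau$ for the terms $H(i)$.
>
> **For** $t=1,\dots,8\tau\lambda$:
> 1. Let $C$ be the union of the nets. Obtain $B^t$ by halving every cell of $C$.
> 2. Solve $\mathcal Q(B^t)$ to obtain $x^t$. If it is infeasible, return $+\infty$.
> 3. Update each table $i$ at $x^t$ with charges $q_k=e_k^C(x_k^t)/E_i^C(x^t)$, where $0/0:=0$.
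>
> **Return** $\max_t c^Tx^t$.

A budget on cells does not tightly control $\beta$, because that count depends on how the cells are divided among the terms. The second algorithm learns this division too.

Define the *profile* of $B$ by $u_k(B):=\min\{\lambda,\log_2\sigma_k(B)\}$. The budget is now any nonempty compact convex set
$$\mathcal U\subseteq\prod_k[\log_2\nu_k,\lambda].$$
We write $v_+:=\max\{v,0\}$.

> **Algorithm 2** (for $m=1$). Input: $\mathcal U$, $\delta>0$ and an iteration limit $T$.
>
> For each term $k$ and each integer $\ell\in[\log_2\nu_k,\lambda]$, create a table $(k,\ell)$ of order $3\cdot2^\ell$ for that term alone. Choose $u^1\in\mathcal U$.
>
> **For** $t=1,\dots,T$:
> 1. Put $a_{k\ell}^t:=(u_k^t+4-\ell)_+$. For each table with $a^t_{k\ell}>0$, take its net and apply $\lceil\log_2\lceil a_{k\ell}^t\rceil\rceil$ rounds of halving to all cells. Let $B_k^t$ be the union of the results over $\ell$.
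> 2. Solve $\mathcal Q(B^t)$ to obtain $x^t$. If it is infeasible, return $+\infty$.
> 3. Put $f_k:=(e_k^{B^t}(x_k^t)-\rho)_+$ and $p_k^t:=f_k/\sum_jf_j$, where $0/0:=0$.
> 4. Update each table $(k,\ell)$ at $x^t$ with charge $a_{k\ell}^tp_k^t/(\lambda+4)$.
> 5. Let $u^{t+1}$ be the Euclidean projection of $u^t+p^t$ onto $\mathcal U$.
>
> **Return** $\max_t c^Tx^t$.

Our benchmark can be compared with spatial branch-and-bound, when the latter uses a convex underestimator of each term on each box.

- Suppose that a tree proves a bound and introduces $S$ variable bounds. Make each of them a breakpoint of every term in which it falls inside a concave piece. On each leaf, the convex underestimators lie below the resulting $\underline g_k^B$. So at most $mS$ breakpoints prove the same bound.
- The converse fails exponentially, in line with the cluster effect [6]. Minimize $\sum_k(2x_k^2-x_k^2)$ over $[-1,1]^N$, and let $0<\varepsilon<1$. Breakpoints at $0$ and $\pm2^{-j}$, $O(N\log(2N/\varepsilon))$ in all, prove the bound $-\varepsilon$. A leaf box containing exactly $2^j$ vertices of the cube has bound at most $N-2j$, so it must have $j\le N/2$. Hence a tree needs at least $2^{N/2}$ leaves.

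### 2.4. Convergence analysis.

Both algorithms return a valid lower bound on $\operatorname{val}\mathcal P$. We now compare it with the bounds of all breakpoint sets within the budget.

**THEOREM 2.5.** *Under A1–A3, every relaxation solved by Algorithm 1 has at most $\kappa(\nu+4m\tau)$ cells. If none is infeasible, then for every $B^*$ with $|B^*|\le\tau$, some iterate is feasible for $\mathcal Q_\delta(B^*)$. In all cases, the returned bound is at least*
$$\sup_{|B^*|\le\tau}\operatorname{val}\mathcal Q_\delta(B^*).$$

*Proof.* The $m$ nets have fewer than $4m\tau$ points together, which gives the size bound.

Suppose that all $T=8\tau\lambda$ iterates exist and that none is feasible for $\mathcal Q_\delta(B^*)$. Round $B^*$ to $\tilde B$ by Lemma 2.3. Since $x^t$ is feasible for $\mathcal Q(B^t)$, in each iteration some constraint $i$ satisfies
$$E_i^{B^*}(x^t)+\delta<G_i(x^t)\le E_i^{B^t}(x^t)\le\tfrac12E_i^C(x^t)+\delta/2.$$
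We also have $E_i^{\tilde B}\le E_i^{B^*}+\delta/2$. Therefore $E_i^{\tilde B}(x^t)<\frac12E_i^C(x^t)$.

In particular $E_i^C(x^t)>0$, so the charges of table $i$ sum to 1. By (2.2), its terms that are not hit receive less than $1/2$ in total. The terms that are hit thus receive more than $1/2$.

Every table receives total charge at most 1 per iteration. Summing Lemma 2.4 over the tables gives
$$\frac T2<\tau\Big(\lambda+\frac{3T}{8\tau}\Big)=\tau\lambda+\frac{3T}8.$$
Hence $T<8\tau\lambda$, a contradiction. Finally, an iterate feasible for $\mathcal Q_\delta(B^*)$ has $c^Tx^t\ge\operatorname{val}\mathcal Q_\delta(B^*)$. □

EXAMPLE 1, continued. With $\tau=3n-1$, Algorithm 1 proves the bound $-n/2-\delta$ and never uses more than $26n$ cells.

For the second algorithm, put
$$C_\kappa:=128\sum_{j\ge1}2^{-j}\kappa^{\lceil\log_2j\rceil}<\infty.$$
Since $2^{\lceil\log_2j\rceil}\le2j$, we have $C_2\le512$.

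**THEOREM 2.6.** *Let $m=1$. Under A1–A3, every relaxation solved by Algorithm 2 satisfies*
$$\sigma_k(B^t)\le C_\kappa2^{u_k^t}\quad\text{for all }k,\qquad\text{where } u^t\in\mathcal U.$$
*If $u(B^*)\in\mathcal U$ and $T\ge4\lambda(\lambda+4)\sigma(B^*)$, the returned bound is at least $\operatorname{val}\mathcal Q_\delta(B^*)$.*

*Proof.* Consider a table with $a_{k\ell}^t>0$, and put $j:=\lceil a_{k\ell}^t\rceil$. Then $\ell<u_k^t+5-j$, so its net has at most
$$3\cdot2^\ell+\nu_k\le4\cdot2^\ell\le128\cdot2^{u_k^t-j}$$
cells. Halving multiplies this number by at most $\kappa^{\lceil\log_2j\rceil}$. Each term has at least one such table, and distinct levels give distinct $j$. Summing over the levels proves the size bound.

Now suppose that all $T$ iterates exist and that none is feasible for $\mathcal Q_\delta(B^*)$. Round $B^*$ to $\tilde B$. Put $u^*:=u(B^*)$ and $\ell_k:=\lceil u_k^*\rceil$. Then
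$$|\tilde B_k|\le\min\{|B_k^*|,|\Gamma_k|\}\le2^{\ell_k}.$$
Write $a_k^t:=a_{k\ell_k}^t$, and let "hit" refer to table $(k,\ell_k)$. We bound
$$S:=\sum_{t=1}^T\sum_ka_k^tp_k^t$$
from both sides.

*Upper bound.* In each iteration we have $E^{B^*}(x^t)+\delta<E^{B^t}(x^t)$. Consequently,

$$\sum_ke_k^{\tilde B}(x_k^t)<E^{B^t}(x^t)-\delta/2\le\sum_kf_k.\tag{2.3}$$

In particular, $p^t$ is a probability vector.

By the repeated halving and (2.1), $a_k^tf_k$ is at most the error at $x_k^t$ of the net of table $(k,\ell_k)$. This is trivial when $a_k^t=0$. If $k$ is not hit, (2.2) now gives $a_k^tf_k\le e_k^{\tilde B}(x_k^t)$. With (2.3), we obtain
$$\sum_{k\text{ not hit}}a_k^tp_k^t<1.$$

The charges in step 4 lie in $[0,1]$. Lemma 2.4 for table $(k,\ell_k)$, multiplied by $\lambda+4$, gives
$$\sum_{t:\ k\text{ hit}}a_k^tp_k^t\le\lambda(\lambda+4)|B_k^*|+\frac12\sum_ta_k^tp_k^t.$$
Adding these inequalities yields $S<T+\lambda(\lambda+4)|B^*|+S/2$, that is,

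$$S<2T+2\lambda(\lambda+4)|B^*|.\tag{2.4}$$

*Lower bound.* Projection onto $\mathcal U$ does not increase the distance to $u^*$, and $\|p^t\|\le1$. Thus
$$\|u^{t+1}-u^*\|^2\le\|u^t-u^*\|^2+2\langle p^t,u^t-u^*\rangle+1.$$
Since $\|u^1-u^*\|^2\le N\lambda^2$, summation gives
$$\sum_t\langle p^t,u^t-u^*\rangle\ge-\tfrac12(N\lambda^2+T).$$
Moreover, $a_k^t\ge u_k^t-u_k^*+3$. Hence

$$S\ge\tfrac52T-\tfrac12N\lambda^2.\tag{2.5}$$

Inequalities (2.4) and (2.5), together with $N\le\nu$, give
$$T<N\lambda^2+4\lambda(\lambda+4)|B^*|\le4\lambda(\lambda+4)\sigma(B^*).$$
This is a contradiction. So either some relaxation is infeasible, or some iterate is feasible for $\mathcal Q_\delta(B^*)$. Both cases give the claimed bound. □

**COROLLARY 2.7.** *Let $m=1$, assume A1–A3, and fix budgets $\bar\beta\ge\beta(\emptyset)$ and $\bar\sigma\ge\nu$. In $O(\lambda^2\bar\sigma)$ solves, Algorithm 2 obtains a bound of at least $\operatorname{val}\mathcal Q_\delta(B^*)$ for every $B^*$ with $\beta(B^*)\le\bar\beta$ and $\sigma(B^*)\le\bar\sigma$. Every relaxation that it solves has*
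$$\sigma(B^t)\le C_\kappa\bar\sigma,\qquad\beta(B^t)\le\bar\beta+(1+\log_2C_\kappa)N.$$
*For quadratic terms, $\beta(B^t)\le\bar\beta+10N$.*

*Proof.* Apply Theorem 2.6 to the convex set of all $u\in\prod_k[\log_2\nu_k,\lambda]$ with $\sum_ku_k\le\bar\beta$ and $\sum_k2^{u_k}\le\bar\sigma$. □

By Proposition 2.1, the comparison extends to the termwise formulations considered there, at a further cost of $\lceil\log_2\nu_k\rceil$ binary variables for term $k$.

Algorithm 1 can also be run without a budget, with the feasibility test of [5] as its stopping rule. Call $B$ *$\varepsilon$-decisive* if every feasible point $x$ of $\mathcal Q_{\varepsilon/4}(B)$ with $c^Tx\le\operatorname{val}\mathcal P$ is $\varepsilon$-feasible. Every sufficiently fine set has this property. Let $\tau(\varepsilon)$ be the least positive integer such that some $\varepsilon$-decisive set has at most that many breakpoints.

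**COROLLARY 2.8.** *Assume A1–A3. Run Algorithm 1 with $\delta=\varepsilon/4$ and $\tau=1,2,4,\dots$, stopping at the first infeasible relaxation or $\varepsilon$-feasible iterate. This takes at most $32\lambda\tau(\varepsilon)$ solves, each with at most $\kappa(\nu+8m\tau(\varepsilon))$ cells.*

*In objective form, $\tau(\varepsilon)\le\kappa\,\sigma(B)$ for every $B$ with $\operatorname{val}\mathcal Q(B)\ge\operatorname{val}\mathcal P-\varepsilon/4$.*

*Proof.* Every iterate has $c^Tx^t\le\operatorname{val}\mathcal P$. By Theorem 2.5, the run stops no later than the first stage with $\tau\ge\tau(\varepsilon)$. That stage has $\tau<2\tau(\varepsilon)$, which gives both counts.

For the last claim, halve the cells of $B$ to obtain $B'$. Take a feasible point of $\mathcal Q_\delta(B')$ with objective value $z\le\operatorname{val}\mathcal P$ and violation $v=F(x)-z$. The hypothesis on $B$ gives $E^B(x)\le v+\varepsilon/4$. Therefore
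$$v\le\delta+E^{B'}(x)\le\tfrac32\delta+\tfrac12(v+\varepsilon/4),$$
and so $v\le\varepsilon$. Thus $B'$ is $\varepsilon$-decisive. □

### 2.5. The original refinement rule.

The same benchmark bounds the number of iterations of `SC-MINLP`. In this subsection, $B^{t+1}$ contains $B^t$ and every $x_k^t$ that lies inside a concave piece, as in the convergence analysis of [5]. Further breakpoints, such as those from a local NLP solution, are allowed. We put $LB_t:=\operatorname{val}\mathcal Q(B^t)$.

**THEOREM 2.9.** *Let $\mathcal P$ be feasible and in objective form, and assume A1–A3 and $\omega<\infty$. Let $|B^*|\le\tau$ with $\tau\ge1$, and put $v^*:=\operatorname{val}\mathcal Q(B^*)$ and $T:=\lceil(3+2\omega)\tau\rceil$. Then, for every $s$,*
$$(v^*-LB_{s+T})_+\le\tfrac12(v^*-LB_s)_+.$$
*An $\varepsilon$-feasible iterate occurs within $O\big(\omega\,\tau(\varepsilon)\log(2+(\operatorname{val}\mathcal P-LB_1)/\varepsilon)\big)$ iterations.*

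*Proof.* Write $\underline g_k^t$ and $\underline g_k^*$ for the underestimators of $B^t$ and $B^*$. For $t\ge s$, evaluating relaxation $s$ at $x^t$ gives

$$\sum_k(\underline g_k^t-\underline g_k^s)(x_k^t)\le LB_t-LB_s.\tag{2.6}$$

Every summand on the left is nonnegative.

For the moment let $T\ge3\tau$ be arbitrary. An *event* is a pair $(t,k)$ with $s\le t<s+T$ and $d:=(\underline g_k^*-\underline g_k^t)(x_k^t)>0$. In an event, $\xi:=x_k^t$ is interior to a concave cell $J=[a,b]$ of $B^t$. Choose a cell $[p,q]$ of $B^*$ containing $\xi$. By (2.1), at least one of $p,q$ lies in $(a,b)$, and any such point is a breakpoint of $B^*$.

Both points lie in $(a,b)$ at most once for each cell $[p,q]$, because $\xi$ then becomes a breakpoint. This accounts for at most $\tau$ events. Sort the other events into at most $2\tau$ classes, by the point that lies in $(a,b)$ and by whether it is the left or right end of the chosen cell.

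Consider the class of a right end $q$; left ends are symmetric. Here $p\le a<\xi\le q<b$. At $\xi$, the chord over $[p,q]$ lies below the chord over $[a,q]$. Hence
$$d\le e_k^J(q)\frac{\xi-a}{q-a}=\chi_J(q)(\xi-a)(b-q)\le\omega\,e_k^J(\xi)\frac{b-q}{b-\xi}.$$

Let $\zeta$ be the point of the last event in the class. Every earlier event has $\xi<\zeta\le q$, since its $\xi$ has become a breakpoint. Inserting that breakpoint raises the underestimator at $\zeta$ by at least
$$e_k^J(\xi)\frac{b-\zeta}{b-\xi}\ge\frac d\omega.$$
By (2.6) at the last event, the values $d$ of the earlier events sum to at most $\omega(LB_{s+T}-LB_s)$.

Discard the iterations that contain an event with both ends inside, or the last event of a class. At least $T-3\tau$ iterations remain, and over these

$$\sum_t\big(E^{B^t}(x^t)-E^{B^*}(x^t)\big)\le2\omega\tau\,(LB_{s+T}-LB_s).\tag{2.7}$$

Each summand equals $F(x^t)-E^{B^*}(x^t)-LB_t$, and so is at least $v^*-LB_{s+T}$. Taking $T-3\tau\ge2\omega\tau$ proves the first claim.

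Now let $B^*$ be $\varepsilon$-decisive, with $\tau=\tau(\varepsilon)$. Then $v^*\ge\operatorname{val}\mathcal P-\varepsilon$. By the first claim, $LB_s\ge\operatorname{val}\mathcal P-2\varepsilon$ for some $s$ within the stated bound. While no iterate is $\varepsilon$-feasible, each summand in (2.7) exceeds $\varepsilon/4$, and the right side is at most $4\omega\tau\varepsilon$. This can last for at most $(3+16\omega)\tau$ further iterations. □

## 3. Results for particular classes of instances.

We first show that the losses in §2.4 cannot be much reduced. We then bound $\tau(\varepsilon)$ for perturbed problems.

### 3.1. Hard instances.

A *black-box method* submits breakpoint sets to the solver, possibly at random, and learns about $X$ only from the answers. We let the solver return the lexicographically least optimal solution.

In each instance below, all terms are $-x^2$, and $\mathcal Q_{1/2}(B^*)$ is infeasible for some $B^*$ with $|B^*|\le\tau$. A method *succeeds* if it matches this bound by submitting a set $B$ for which $\mathcal Q(B)$ is infeasible.

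**THEOREM 3.1.** *There are random instances with the following properties.*

(a) *Let $N=m\ge s\ge1$ and $\tau=2Rs$, for an integer $R\ge1$. A black-box method limited to $m\tau/(4s)$ breakpoints per call succeeds within $T$ calls with probability at most $T2^{-s}$.*

(b) *Let $m=1$, $N\ge\tau$ and $0<\eta<1$. A black-box method limited to $\sigma(B)\le(2-\eta)N$, or to $\beta(B)\le(1-\eta)N$, succeeds within $T$ calls with probability at most $T(1-\eta)^\tau$.*

(c) *Let $N=m=1$ and $D=4K\tau^2$, for an integer $K\ge1$. A black-box method limited to $K$ breakpoints per call succeeds within $\tau$ calls with probability at most $1/2$.*

*Proof.* (a) Let $S$ be a uniformly random $s$-subset of $\{1,\dots,m\}$. Define $X$ by $x_i\in[0,2R]$, $z_i\in\{0,1\}$ and $\sum_{i\in S}z_i\ge1$. Minimize $-\sum_iz_i$ subject to $(z_i+x_i^2)-x_i^2\le0$ for all $i$. The relaxed constraints are $z_i\le e_i^B(x_i)$.

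Breakpoints at the interior integers, for the terms in $S$, make their errors at most $1/4$. This gives $B^*$.

For a submitted $B$, let $U:=\{i:\max e_i^B\ge1\}$. This set contains every term with fewer than $R$ breakpoints, so it omits at most $m/2$ terms. If $U\cap S=\emptyset$, the relaxation is infeasible. Otherwise its optimal solutions have $z$ equal to the indicator vector of $U$, and the set of optimal solutions does not depend on $S$.

Once the method's random choices are fixed, its calls up to the first success therefore follow a sequence independent of $S$. Each member of that sequence has $U\cap S=\emptyset$ with probability at most $2^{-s}$.

(b) Give each term the domain $[0,2]$, and let $S$ be a uniformly random $\tau$-subset of the terms. Define $X$ by $x_k\in\{0,1\}$ and $\sum_{k\in S}x_k\ge1$. Minimize $-\sum_kx_k$ subject to $\sum_k(x_k+x_k^2)-\sum_kx_k^2\le0$. A breakpoint at 1 for each $k\in S$ gives $B^*$.

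We have $e_k^B(1)\le1$, with equality exactly when $B_k=\emptyset$. So the relaxed constraint holds exactly when $x$ is supported on $U:=\{k:B_k=\emptyset\}$. Either limit gives $|U|\ge\eta N$, and the argument of (a) applies.

(c) Put $R:=2K\tau$. For $j=1,\dots,\tau$, independently choose a uniformly random odd integer $q_j\in(2R(j-1),2Rj)$. Model $X=\{q_1,\dots,q_\tau\}$ with one binary variable per point. Minimize $x$ subject to $(1+x^2)-x^2\le0$, with domain $[0,2R\tau]$. Take $B^*=X$.

A point $q_j$ is feasible for $\mathcal Q(B)$ unless a breakpoint lies at distance less than 1 from it. Suppose that $q_j$ was feasible in call $j$ for every $j<t$. This event and those answers depend only on $q_1,\dots,q_{t-1}$ and the method's random choices. Hence $q_t$ is infeasible in call $t$ with conditional probability at most $K/R$. Summing over $t\le\tau$ gives $1/2$. □

Taking $R=m$ and $s=\lceil\log^2m\rceil$ in (a) shows that, with polynomially many calls, the factor $m$ of Theorem 2.5 cannot be replaced by $o(m/\log^2m)$.

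Taking $\tau=\lceil\log^2N\rceil$ in (b) shows that, again with polynomially many calls, the term $\kappa\nu=2N$ is asymptotically exact for quadratic terms. It also shows that an excess of order $N$ in Corollary 2.7 is unavoidable.

By (c), the number of calls in Theorem 2.5 is optimal up to the factor $O(\lambda)$.

### 3.2. Randomly perturbed instances.

In Example 1, order $\varepsilon^{-1/2}$ breakpoints are needed as $\varepsilon\to0$. We show that such behavior disappears under perturbation, in the sense of smoothed analysis [13]. The bounded-density model, and the idea of exposing one random coefficient at a time, follow Beier and Vöcking [1].

**THEOREM 3.2.** *Assume A1 and A2, and let each $g_k$ be twice continuously differentiable on its concave pieces, with $g_k''\ge-\Upsilon$ for some $\Upsilon>0$. Let the costs of the variables occurring in the terms be independent, with densities at most $\phi$, and let the other costs be fixed. Consider either of the following cases.*

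(i) *The problem has objective form. Put $A:=3\sqrt{\phi D}$.*

(ii) *The set $X$ is compact, and $c^Tx$ always varies by at most $R$ over $X$. The constraints are $G_i(x)\le b_i$, where the $b_i$ have densities at most $\phi$ and are independent of each other and of $c$. Put $A:=D\sqrt{m\phi}+3\phi\sqrt{mRD}$.*

*Then*
$$\mathbb E\,\tau(\varepsilon)\le1+N\big(2+A\sqrt{N\Upsilon}\big)\log_2\big(2+N\Upsilon D^2/\varepsilon\big).$$

*Proof.* Let $V(c,b)$ be the optimal value, with $b=0$ in case (i). For $\theta>0$ put
$$S(\theta):=\{x\in X:\ c^Tx\le V(c,b),\ \ G_i(x)\le b_i+\theta\ \text{ for all } i\}.$$
Fix a variable $x_j$ occurring in a term. Let $w$ be the width of $S(\theta)$ in that coordinate, with $w=0$ if the set is empty. We first prove

$$\mathbb E\,w\le A\sqrt\theta.\tag{3.1}$$

Let $\mathcal F$ be the event that the problem is feasible. It depends only on $b$. On $\mathcal F$, put $\eta:=V(c,b)-V(c,b+\theta\mathbf 1)$, and let $v(t)$ be the value of $V(c,b+\theta\mathbf 1)$ when $c_j$ is replaced by $t$.

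For $x,x'\in S(\theta)$ and $s>0$, we have
$$v(c_j+s)\le v(c_j)+\eta+sx_j,\qquad v(c_j-s)\le v(c_j)+\eta-sx'_j.$$
Hence $sw\le2\eta+\Delta(c_j)$, where $\Delta(t):=2v(t)-v(t+s)-v(t-s)$.

The function $v$ is concave, and its slopes lie in an interval of length $D$. So $\Delta$ is the convolution of $(s-|t|)_+$ with the nonnegative measure $-v''$, whose mass is at most $D$. It follows that $\Delta\ge0$ and $\int\Delta\le s^2D$. Conditioning on everything except $c_j$ gives

$$\mathbb E[w\mathbf 1_{\mathcal F}]\le\frac2s\,\mathbb E[\eta\mathbf 1_{\mathcal F}]+\phi Ds.\tag{3.2}$$

In case (i) we have $\eta=\theta$, and $w=0$ outside $\mathcal F$. Optimizing over $s$ proves (3.1).

In case (ii), let $\mathcal A\subseteq\mathbb R^m$ be an upward-closed Borel set. Raise the coordinates of $b$ by $\theta$, one at a time. Given the other coordinates, step $i$ enters $\mathcal A$ only if $b_i$ lies in a certain interval of length $\theta$. Therefore
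$$\Pr[b\notin\mathcal A,\ b+\theta\mathbf 1\in\mathcal A]\le m\phi\theta.$$

Apply this, for fixed $c$, to $\mathcal A=\{b:V(c,b)\le z\}$, and integrate over the range of objective values $z$. We obtain $\mathbb E[\eta\mathbf 1_{\mathcal F}]\le m\phi\theta R$. For the best $s$, (3.2) is then at most $3\phi\sqrt{mRD\theta}$.

Next apply it to the set of feasible right-hand sides. The contribution to $\mathbb E\,w$ from outside $\mathcal F$ is at most $D\min\{1,m\phi\theta\}\le D\sqrt{m\phi\theta}$. This proves (3.1).

We now construct a decisive set $B$. For $\ell\ge1$, put
$$\theta_\ell:=2^\ell\varepsilon,\qquad h_\ell:=\sqrt{2\theta_\ell/(N\Upsilon)}.$$
For each term and each $\ell$ with $h_\ell<D$, take the smallest interval containing the projection of $S(\theta_\ell)$ on the variable of that term. Place points at its ends, and between them at spacing at most $h_\ell$. Keep those that lie inside concave pieces.

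By (3.1), each term and level contributes at most $2+A\sqrt{N\Upsilon}$ points in expectation. There are at most $\log_2(2+N\Upsilon D^2/\varepsilon)$ such levels.

Let $x\in X$ have $c^Tx\le V(c,b)$ and violation greater than $\varepsilon$. Its violation lies in $(\theta_\ell/2,\theta_\ell]$ for some $\ell\ge1$, so $x\in S(\theta_\ell)$. Each $x_k$ has error zero or lies in a cell of length at most $h_\ell$; this is also true when $h_\ell\ge D$. Thus
$$E_i^B(x)\le N\Upsilon h_\ell^2/8=\theta_\ell/4\qquad\text{for all } i.$$
Some relaxed constraint is therefore violated by more than $\theta_\ell/4>\varepsilon/4$. Hence $B$ is $\varepsilon$-decisive. □

The bounds of Corollary 2.8 are linear in $\tau(\varepsilon)$. Under A3 and the hypotheses of Theorem 3.2, the expected number of solves thus grows at most as $\log^2(1/\varepsilon)$. For piecewise analytic terms, the expected size of the largest relaxation grows at most as $\log(1/\varepsilon)$. The remaining factors are polynomial in $\nu,m,\phi,R,D,\Lambda,\Upsilon$ and $\kappa$.

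In case (i), with $\omega<\infty$, Theorem 2.9 gives the same dependence on $\varepsilon$ for the expected number of iterations of `SC-MINLP` itself, because the initial gap is at most $N\Lambda D$. Case (ii) requires independent right-hand sides, so it does not cover non-convex equations that are kept exact.

## 4. Conclusions.

For piecewise analytic terms and a bounded number of non-convex constraints, a black-box convex MINLP solver can match the best bound available within a breakpoint budget, up to an arbitrarily small slack. The subproblems exceed that budget, counted in cells, by a factor that depends only on $m$ and $\kappa$. With one non-convex constraint, the same holds for binary variables, with an additive loss linear in the number of terms. For black-box methods making polynomially many calls, both losses are nearly unavoidable.

We have not tested the algorithms numerically, and the constants of Algorithm 2 are large. It remains open whether the logarithmic factors in the number of solves can be removed, and whether a loss in size that grows with the accuracy is necessary for general Lipschitz terms.
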